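# Second-Order Bounds for ε-Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_d(\varepsilon)$ be the worst-case size of a smallest ε-net in a range space of Vapnik–Chervonenkis dimension at most $d$. Komlós, Pach, and Woeginger determined $f_d(\varepsilon)$ up to an error of order $(1/\varepsilon)\log(1/\varepsilon)$. We prove that for every $d\ge2$, as $\varepsilon\to0$,

$$d-1-o(1)\ \le\ \frac{\varepsilon f_d(\varepsilon)-(d-1)\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\ \le\ d+o(1).$$

Our estimates are uniform in $d$. If $\varepsilon\to0$ and $d/\log\log(1/\varepsilon)\to\infty$, they give three terms exactly:

$$f_d(\varepsilon)=\frac{d-1}{\varepsilon}\Big(\log\frac1\varepsilon+\log\log\frac1\varepsilon+1+o(1)\Big).$$

## 1. Introduction

The ε-net theorem of Haussler and Welzl [5] is a basic tool of discrete geometry and learning theory. The order of magnitude of the best possible bound in it has been known since the work of Komlós, Pach, and Woeginger [10]. In this paper we go past the leading term. We show that the best bound has a positive second term of order $(d/\varepsilon)\log\log(1/\varepsilon)$, and for large $d$ we determine the second and third terms.

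A *range space* is a pair $(X,\mathcal R)$, where $\mathcal R$ is a family of subsets of $X$, called *ranges*. All our range spaces are finite. For $A\subset X$, put $\mathcal R|_A=\{R\cap A: R\in\mathcal R\}$. The set $A$ is *shattered* if $\mathcal R|_A$ consists of all subsets of $A$. The *VC-dimension* is the maximum size of a shattered set.

Given a probability measure $\mu$ on $X$, an *ε-net* is a subset of $X$ that meets every range of measure at least $\varepsilon$. We write $f_d(\varepsilon)$ for the maximum size of a smallest ε-net, taken over all range spaces of VC-dimension at most $d$ and all $\mu$. Our lower bound uses the uniform measure and ranges of measure strictly greater than $\varepsilon$, so the results hold under those conventions too. Logarithms are natural, and throughout

$$L=\log\frac1\varepsilon,\qquad \ell=\log\log\frac1\varepsilon .$$

Blumer *et al.* [1] improved the bound of [5] to $O(dL/\varepsilon)$. The following is the main result of [10].

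**Proposition** (Komlós, Pach, Woeginger). *For fixed $d\ge2$ and $\varepsilon\to0$,*

$$\Big(d-2+\frac2{d+2}-o(1)\Big)L\ \le\ \varepsilon f_d(\varepsilon)\ \le\ d\,(L+2\ell+3).$$

We know of no sharper published bounds on $f_d(\varepsilon)$; see the survey [13] and the recent account in [6]. Later work has concentrated on special range spaces. Pach and Tardos [14] found geometric range spaces that need nets of size $\Omega(L/\varepsilon)$, and Hoshen and Samotij [6] proved the same for lines in the plane. Upper bounds in terms of finer parameters, with unspecified constant factors, appear in [11] and [12].

We prove that there are absolute constants $C,\varepsilon_0>0$ such that, for **all** $d\ge2$ and $0<\varepsilon\le\varepsilon_0$,

$$-C\Delta\ \le\ \varepsilon f_d(\varepsilon)-(d-1)(L+\ell+1)\ \le\ \ell+C\Delta,\qquad\text{where }\ \Delta=\frac{d\ell}{L}+\log d+\log\ell. \tag{1}$$

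In particular, the leading constant is $d-1$. The main point of (1), however, is that the term $(d-1)\ell$ is necessary. The most obvious candidates for extremal range spaces do not have such a term.

**Example.** Let $\mu$ be uniform on $n$ points. Suppose that all ranges have the same size $r\ge\max(d,\varepsilon n)$, and that any two share fewer than $d$ points. Then the VC-dimension is at most $d$, and there are at most $\binom nd/\binom rd\le(e/\varepsilon)^d$ ranges. A sample of $\lceil((d-1)L+d)/\varepsilon\rceil$ random points misses at most $1/\varepsilon$ of them on average. Hence there is an ε-net of size at most $((d-1)L+d+2)/\varepsilon$.

Terms of the form $\log\log$ are familiar for the largest hole in a *random* point set, where they come from the freedom to move the hole; see Janson [9]. Our task is to force the same effect on *every* point set. Section 2 does this by planting a family of ranges with $d$ movable ends in each block of a system like the one in the example. Section 3 gives the upper bound in (1). Section 4 draws the consequences for large $d$ and describes the gap that remains for fixed $d$.

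## 2. A Lower Bound for All Dimensions ≥ 2

As in [10], the construction is random and ends with a union bound over all candidate nets. Placing independent random copies of one structure in the blocks of a design is a known device in Ramsey theory; see, e.g., [3]. We count empty ranges by the $d$ sample points that determine them, as in the upper bounds for sample compression schemes [4]. For the blocks we use Goppa's codes on the curves provided by the following result [7], [16].

**Theorem** (Ihara; Tsfasman, Vlăduţ, Zink). *For distinct primes $p$ and $v$, the modular curve $X_0(v)$ reduces to a smooth, projective, absolutely irreducible curve over $\mathbb F_{p^2}$ of genus at most $(v+1)/12$ with at least $(p-1)(v+1)/12$ rational points.*

This theorem is needed only when $d$ exceeds about $1/(\varepsilon L^7)$. For smaller $d$, Reed–Solomon codes suffice.

**Theorem 2.1.** *There are absolute constants $C,\varepsilon_0>0$ with the following property. For every $d\ge2$ and $0<\varepsilon\le\varepsilon_0$ there is a range space $(X,\mathcal R)$ of VC-dimension at most $d$, all of whose ranges have more than $\varepsilon|X|$ points, such that every set meeting all ranges has size at least*

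$$\frac1\varepsilon\big((d-1)(L+\ell+1)-C\Delta\big).$$

*Proof.* We assume throughout that $\varepsilon$ is smaller than a suitable absolute constant. In particular, $\Delta\ge1$. Let $\lambda$ be an integer, to be chosen at the end, with

$$dL/2\le\lambda\le2dL. \tag{2}$$

All constants in the $O$-notation are absolute. They do not depend on $d$, $\varepsilon$, or $\lambda$.

By Bertrand's postulate there is a prime $p$ such that $q=p^2$ satisfies $2L^2\le1/(\varepsilon q)\le8L^2$. Let $K$ be the largest integer smaller than $1/(\varepsilon q)$. Then

$$L^2\le K\le8L^2,\qquad 1-L^{-2}\le\varepsilon qK<1. \tag{3}$$

Put

$$u=\lceil L^2\rceil,\qquad r=\lambda u,\qquad k=K\lambda,\qquad b=Kr=ku,\qquad t=(k-K)q.$$

Here $b$ will be the size of a block, $r$ a lower bound on the size of a range, and $t$ the size of the nets to be excluded. Finally, let

$$a=\lceil5\ell\rceil,\qquad w=\min\big(da,\lfloor L/4\rfloor\big).$$

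Note that $w\ge2a$, and that $dwu\le r/2$ by (2).

We first define a family $\mathcal G$ of subsets of $[b]=\{1,\dots,b\}$. Take $J=\lfloor(b-r)/(wu)\rfloor$ disjoint subsets of $[b]$, each of size $wu$, and order each of them linearly. We call these subsets *chains*. At least $r$ elements lie in no chain.

The vectors $z\in\{au,\dots,wu-1\}^d$ have coordinate sums in $[0,dwu)$. Cut this interval into $dw$ pieces of length $u$. By the pigeonhole principle there is an integer $s$, $0\le s\le r/2$, such that the set $Z$ of vectors with sum in $[s,s+u)$ satisfies

$$|Z|\ge\frac{((w-a)u)^d}{dw}. \tag{4}$$

Fix a set $H$ of $r-s$ elements outside the chains. A member of $\mathcal G$ is specified by indices $1\le i_1<\dots<i_d\le J$ and a vector $z\in Z$. It consists of $H$ together with the first $z_j$ elements of chain $i_j$, for $j=1,\dots,d$. Thus

$$|\mathcal G|=\binom Jd|Z|,\qquad |H|\ge \frac r2,\qquad r\le|G|<r+u\quad(G\in\mathcal G).$$

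The blocks come from the next lemma, which is proved at the end of the section.

**Lemma 2.2.** *Let $p$ be a prime, $q=p^2$, and $b\ge d$. There is a linear subspace of $\mathbb F_q^b$ of dimension at least $d-10b/p$ that contains $(1,\dots,1)$ and in which any two distinct vectors agree in at most $d-1$ coordinates.*

Let $X=[b]\times\mathbb F_q$. To each vector $c$ of this subspace assign the *block* $\{(i,c_i):i\in[b]\}$, and let $M$ be the number of blocks. Distinct blocks share at most $d-1$ points. Each point lies in exactly $M/q$ blocks, because the subspace contains the constant vectors. Since $b\le32dL^5$, $p\ge\varepsilon^{-1/2}/(3L)$, and $\log q\le L$, we have $(b/p)\log q=O(dL^7\sqrt\varepsilon)=O(\Delta)$. Therefore

$$M\ge q^de^{-O(\Delta)}. \tag{5}$$

For each block $B$, independently, choose a uniformly random bijection $\sigma_B:[b]\to B$, and put

$$\mathcal R=\{\sigma_B(G): B\text{ a block},\ G\in\mathcal G\}.$$

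By (3), every range has at least $r=|X|/(qK)>\varepsilon|X|$ points. We establish two claims.

(i) *For every choice of the bijections, $(X,\mathcal R)$ has VC-dimension at most $d$.*

(ii) *For a suitable $\lambda=(d-1)(L+\ell+1)-O(\Delta)$, with positive probability no $t$-element set meets all ranges.*

These imply the theorem, since $\varepsilon t=(\lambda-1)\varepsilon qK\ge\lambda-1-2d/L$ by (2) and (3).

*Proof of* (i). Suppose that a set $A$ of $d+1$ points is shattered. Then $A\subset\sigma_B(G)$ for some $B$ and $G$. Identify $B$ with $[b]$ by means of $\sigma_B$. For each $x\in A$ there is a range $R_x$ with $R_x\cap A=A\setminus\{x\}$. This range has at least $d$ points in $B$, so it cannot come from another block. Hence $R_x\in\mathcal G$.

All members of $\mathcal G$ contain $H$, so no point $x\in A$ lies in $H$. Thus $A$ lies in the $d$ chains used by $G$, and two points $x<y$ of $A$ belong to the same chain. But $R_x$ meets this chain in an initial segment, so it cannot contain $y$ and omit $x$. This is a contradiction.

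*Proof of* (ii). Let $\pi(j)$ be the probability that a uniformly random $j$-element subset of $[b]$ is disjoint from at least one member of $\mathcal G$. We first show that

$$\pi(k)\ge(ek/d)^d\,e^{-\lambda-O(\Delta)}. \tag{6}$$

Let $Y$ be a random $k$-element subset of $[b]$. For $G\in\mathcal G$, let $\partial G$ consist of the $d$ elements that immediately follow the initial segments of $G$ in their chains. Let $E_G$ be the event that $Y\cap G=\emptyset$ and $\partial G\subset Y$. Writing $m=|G|$, we have

$$\Pr(E_G)=\prod_{i=0}^{d-1}\frac{k-i}{b-i}\ \prod_{i=0}^{m-1}\frac{b-k-i}{b-d-i}\ \ge\ u^{-d}\Big(1-\frac dk\Big)^d\Big(1-\frac k{b-m}\Big)^m.$$

Here $d/k\le2L^{-3}$ and $m\le(\lambda+1)u\le2r$. So $k/(b-m)\le u^{-1}(1-2/K)^{-1}$, and the last factor is at least $\exp\{-(\lambda+1)(1+O(L^{-2}))\}$. By (2),

$$\Pr(E_G)\ge u^{-d}e^{-\lambda-O(\Delta)}.$$

Next, $(J-d)wu\ge b-r-(d+1)wu\ge b-2r$. Hence (4) gives

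$$|\mathcal G|\ge\frac{(J-d)^d}{d!}\,|Z|\ge\frac{b^d}{d!}\Big(1-\frac2K\Big)^d\Big(1-\frac aw\Big)^d\frac1{dw}.$$

Since $a/w\le1/2$, we have $(1-a/w)^d\ge e^{-2da/w}$. The choice of $w$ ensures that

$$\frac{da}w\le1+\frac{da}{\lfloor L/4\rfloor}=O(\Delta),\qquad \log(dw)\le\log(d^2a)=O(\Delta).$$

Using $d!\le ed\,(d/e)^d$ and $b/u=k$, we obtain

$$\sum_{G\in\mathcal G}\Pr(E_G)\ge(ek/d)^de^{-\lambda-O(\Delta)}. \tag{7}$$

Let $\xi$ be the number of events $E_G$ that occur. Then

$$\pi(k)\ge\Pr(\xi>0)=\sum_{G\in\mathcal G}\Pr(E_G)\,\mathbb E[\,1/\xi\mid E_G]. \tag{8}$$

Call a chain *free* if its first $au$ elements avoid $Y$. If $E_{G'}$ occurs, then the $d$ chains of $G'$ are free. Moreover, these chains and $Y$ determine $G'$, because each segment of $G'$ stops just before the first element of $Y$ in its chain.

Now condition on $E_G$, and let $\eta$ be the number of free chains not used by $G$. Then

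$$\xi\le\binom{d+\eta}{d}\le(1-1/L)^{-d}L^{\eta},$$

where the second inequality says that a binomial probability is at most 1. Under the conditioning, $Y\setminus\partial G$ is a uniformly random $(k-d)$-element subset of $[b]\setminus(G\cup\partial G)$. So a chain not used by $G$ is free with probability at most

$$\Big(1-\frac{k-d}b\Big)^{au}\le e^{-a(1-d/k)}\le L^{-9/2}.$$

There are $J\le k\le16dL^3$ chains, so $\mathbb E[\eta\mid E_G]\le d/L$. Jensen's inequality yields

$$\mathbb E[\,1/\xi\mid E_G]\ge(1-1/L)^dL^{-d/L}=e^{-O(\Delta)}.$$

Together with (7) and (8), this proves (6).

A candidate net may be spread unevenly over the blocks. To handle this, we show that

$$\pi(j)\ge\pi(k)\,\frac{k-j}{2K}\qquad(0\le j\le b). \tag{9}$$

This is trivial for $j\ge k$. For $j\le k$ write $\pi(j)=\alpha(j)\beta(j)$. Here $\alpha(j)$ is the probability that a random $j$-element subset of $[b]$ misses $H$, and $\beta(j)$ is the probability that a random $j$-element subset of $[b]\setminus H$ misses some member of $\mathcal G$. The function $\beta$ is nonincreasing, and for $j<k$,

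$$\frac{\alpha(j+1)}{\alpha(j)}=1-\frac{|H|}{b-j}\le e^{-1/(2K)}.$$

Thus $\pi(j)\ge\pi(k)e^{(k-j)/(2K)}$ for $j\le k$, and (9) follows.

Fix $T\subset X$ with $|T|=t$. Then $\sum_B|T\cap B|=Mt/q=M(k-K)$. By (9) and the independence of the bijections, the probability that $T$ meets all ranges is

$$\prod_B\big(1-\pi(|T\cap B|)\big)\le\exp\Big\{-\frac{\pi(k)}{2K}\sum_B\big(k-|T\cap B|\big)\Big\}=e^{-M\pi(k)/2}.$$

Since $|X|/t=\lambda u/(\lambda-1)\le2u$, there are at most $(2eu)^t\le e^{3\ell t}$ choices for $T$. It therefore suffices to arrange that

$$M\pi(k)/t>6\ell. \tag{10}$$

We have $t\le kq$, and $kq\ge(1-L^{-2})\lambda/\varepsilon$ by (3). So (5) and (6) show that there is an absolute constant $C_1>0$ such that, for all $\lambda$ satisfying (2),

$$\log\frac{M\pi(k)}t\ge(d-1)\Big(L+\log\frac\lambda d+1\Big)-\lambda-C_1\Delta. \tag{11}$$

Choose

$$\lambda=\big\lfloor(d-1)(L+\ell+1)-(C_1+2)\Delta\big\rfloor.$$

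The ratio $\Delta/((d-1)\ell)$ is at most $2/L+(1+\log\ell)/\ell$, which tends to 0 uniformly in $d$. Hence $\lambda\ge(d-1)L$ for small $\varepsilon$, and (2) holds. It also follows that

$$(d-1)\log(\lambda/d)\ge(d-1)\big(\ell+\log(1-1/d)\big)\ge(d-1)\ell-1.$$

The right side of (11) is thus at least $2\Delta-1\ge2\log\ell-1>\log(6\ell)$. This proves (10), and with it the theorem. □

*Proof of Lemma 2.2.* If $b\le q$, evaluate the polynomials of degree less than $d$ at $b$ distinct elements of $\mathbb F_q$.

Suppose that $b>q$, and put $y=12(b+1)/(p-1)$. Each of the intervals $(y,2y]$ and $(2y,4y]$ contains a prime, so there is a prime $v\ne p$ with $y<v\le4y$. The curve $X_0(v)$ over $\mathbb F_q$ has distinct rational points $P_0,P_1,\dots,P_b$. Since $b\ge5$, $p-1\ge p/2$, and $b/p>2$, its genus satisfies

$$g\le\frac{4(b+1)}{p-1}+\frac1{12}\le\frac{10b}p.$$

Consider the rational functions on the curve that have a pole of order at most $d-1$ at $P_0$ and no other pole. They form a vector space containing the constants. By the Riemann–Roch theorem its dimension is at least $d-g$. A nonzero function in this space has at most $d-1$ zeros. So evaluation at $P_1,\dots,P_b$ is injective, and its image is the required subspace. □

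## 3. An Upper Bound for All Dimensions ≥ 2

In this section we take a random sample that is slightly too small to be a net, and then repair it. The scheme goes back to Chazelle and Friedman [2]. Repairing with nets of size $O(d)$ inside well-separated ranges is an idea used by Mustafa, Dutta, and Ghosh [12] and by Kupavskii and Zhivotovskiy [11]. To match Theorem 2.1, we must count the repairs without losing a factor exponential in $d$.

**Theorem 3.1.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $d\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$\varepsilon f_d(\varepsilon)\le(d-1)L+d(\ell+1)+\frac{2d\ell}L+\log d+4.$$

We deduce this from a bound with a free parameter.

**Theorem 3.2.** *For $d\ge2$, $0<\varepsilon<1$, and every real $t\ge8d/\varepsilon$,*

$$f_d(\varepsilon)\le t+12d\,(et/d)^de^{-\varepsilon t}.$$

*Proof of Theorem 3.1.* Take $t=\lambda/\varepsilon$, where

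$$\lambda=(d-1)L+d(\ell+1)+2d\ell/L+\log(12d).$$

For small $\varepsilon$ we have $8\le\lambda/d\le L+2\ell$, whatever $d$ is. So $\log(\lambda/d)\le\ell+2\ell/L$, and Theorem 3.2 gives

$$\varepsilon f_d(\varepsilon)\le\lambda+12d\exp\{(d-1)L+d+d\log(\lambda/d)-\lambda\}\le\lambda+1.$$

Finally, $1+\log12<4$. □

The only outside fact needed for Theorem 3.2 is the following [17], [15].

**Theorem** (Vapnik–Chervonenkis, Sauer). *If $(X,\mathcal R)$ has VC-dimension at most $d$, then $\big|\mathcal R|_A\big|\le\sum_{i=0}^d\binom{|A|}i$ for every $A\subset X$.*

A *sample of intensity $t$* is a random set $Y\subset X$ that contains each point $x$ independently with probability $1-e^{-t\mu(x)}$. Thus $\mathbb E|Y|\le t$, and $Y$ misses a given set $A$ with probability $e^{-t\mu(A)}$.

The next lemma is a form of the double sampling argument of [17] in which the second sample is drawn only inside the missed range. Its proof is modelled on the data-processing inequality for maximal leakage [8].

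**Lemma 3.3.** *Let $(X,\mathcal R)$ have VC-dimension at most $d$, and let $Y$ be a sample of intensity $t\ge d$. Let $\mathcal Q$ be a set of triples $(T,R,S)$ with $R\in\mathcal R$, $\mu(R)\ge\varepsilon$, $T\subset X\setminus R$, and $S\subset R$. If no two triples have the same pair $(T,S)$, then*

$$\sum_{(T,R,S)\in\mathcal Q}\Pr(Y=T)\Pr(Y\cap R=S)\le(et/d)^de^{-\varepsilon t}.$$

*Proof.* Since $Y\cap R$ and $Y\setminus R$ are independent,

$$\Pr(Y=T)\Pr(Y\cap R=S)=\Pr(Y=T\cup S)\Pr(Y\cap R=\emptyset)\le e^{-\varepsilon t}\Pr(Y=T\cup S).$$

Among the triples with a given union $U=T\cup S$, each is determined by the set $S=R\cap U$. So there are at most $\big|\mathcal R|_U\big|$ of them, and the sum is at most $e^{-\varepsilon t}\,\mathbb E\big|\mathcal R|_Y\big|$. By independence, $\mathbb E\binom{|Y|}i\le(\mathbb E|Y|)^i/i!$. Hence

$$\mathbb E\big|\mathcal R|_Y\big|\le\sum_{i=0}^d\frac{t^i}{i!}\le\Big(\frac td\Big)^d\sum_{i=0}^d\frac{d^i}{i!}\le\Big(\frac{et}d\Big)^d.\qquad\square$$

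As a first application, choose for each $T$ that is not an ε-net one range $R$ of measure at least $\varepsilon$ disjoint from $T$, and take the triples $(T,R,S)$ for all $S\subset R$. This gives

$$\Pr(Y\text{ is not an ε-net})\le(et/d)^de^{-\varepsilon t}\qquad(t\ge d). \tag{12}$$

*Proof of Theorem 3.2.* Fix a range space of VC-dimension at most $d$ and a probability measure $\mu$ on it. Let $Y$ be a sample of intensity $t$. Call a range *heavy* if its measure is at least $\varepsilon$.

By (12), in any range space of VC-dimension at most $d$, a sample of intensity at least $8d$ fails to be a $\frac12$-net with probability at most $(8e^{-3})^d<1/6$. We apply this on a heavy range $R$, with the measure $\mu/\mu(R)$, to the families $\{R\cap R':R'\in\mathcal R\}$ and $\{R\setminus R':R'\in\mathcal R\}$. Both have VC-dimension at most $d$. We get two facts.

(a) *There is a set $N(R)\subset R$ of at most $10d$ points that meets every range $R'$ with $\mu(R\cap R')\ge\mu(R)/2$.* Indeed, a sample of intensity $8d$ has more than $10d$ points with probability at most $4/5$, and $4/5+1/6<1$.

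(b) *With probability at least $5/6$, the set $Y\cap R$ is contained in no range $R'$ with $\mu(R\setminus R')\ge\mu(R)/2$.* Indeed, $Y\cap R$ is a sample of intensity $t\mu(R)\ge8d$ for the measure $\mu/\mu(R)$.

For each $T\subset X$, fix a sequence of heavy ranges $R_1,\dots,R_{h(T)}$ as follows. As long as $T\cup N(R_1)\cup\dots\cup N(R_{j-1})$ is not an ε-net, let $R_j$ be a heavy range disjoint from it. Since $N(R_j)$ meets $R_j$, no range is chosen twice. The process therefore ends, and it yields an ε-net of size at most $|T|+10d\,h(T)$. By (a),

$$\mu(R_i\setminus R_j)>\mu(R_i)/2\qquad(i<j). \tag{13}$$

Let $\mathcal Q$ consist of all triples $(T,R_i,S)$ in which $R_i$ is the *last* member of the sequence for $T$ that contains $S$. Then $T$ and $S$ determine $R_i$, so Lemma 3.3 applies. For fixed $T$ and $i$, (b) and (13) give

$$\sum_{S:\,(T,R_i,S)\in\mathcal Q}\Pr(Y\cap R_i=S)\ge\frac56.$$

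Multiplying by $\Pr(Y=T)$ and summing over $i$ and $T$, we obtain from the lemma

$$\tfrac56\,\mathbb E\,h(Y)\le(et/d)^de^{-\varepsilon t}.$$

So the ε-net obtained by repairing $Y$ has expected size at most $t+12d(et/d)^de^{-\varepsilon t}$. □

Theorems 2.1 and 3.1 together prove (1).

## 4. Sharp Bounds for Large Dimensions

The two sides of (1) differ by $\ell+O(\Delta)$. When $d$ grows, this is small compared with the second term, and eventually with the third.

**Theorem 4.1.**

(a) *If $\varepsilon\to0$ and $d\to\infty$, at any relative speed, then*

$$\varepsilon f_d(\varepsilon)=(d-1)\big(L+(1+o(1))\,\ell\big).$$

(b) *If $\varepsilon\to0$ and $d/\ell\to\infty$, then*

$$\varepsilon f_d(\varepsilon)=(d-1)\big(L+\ell+1+o(1)\big).$$

(c) *For every fixed $\varepsilon\le\varepsilon_0$, the lower and upper limits of $\varepsilon f_d(\varepsilon)/d$ as $d\to\infty$ are both $L+\ell+1+O(\ell/L)$.*

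*Proof.* Dividing (1) by $d-1$ gives

$$\frac{\varepsilon f_d(\varepsilon)}{d-1}=L+\ell+1+O\Big(\frac\ell L+\frac{\ell+\log d}{d}\Big),$$

and all three statements follow. □

By (12), a sample of intensity $(d/\varepsilon)(L+\ell+1+3\ell/L)$ is an ε-net with probability at least $1-e^{-d\ell/L}$ when $\varepsilon$ is small. Part (c) therefore shows that, in the worst case and as $d\to\infty$, the best net saves only a fraction $O(\ell/L^2)$ of the points of a random one.

For fixed $d$ we have $\Delta=o(\ell)$, so (1) gives the first formula of the abstract. This determines the sign and the order of the second term, but it leaves the coefficient between $d-1$ and $d$. The gap enters at one place. The union bound in Section 2 needs a set of size $t$ to miss ranges in more than $t$ blocks on average, whereas Section 3 can afford only about $1/\varepsilon$ repairs. These two numbers differ by a factor of order $L$. We do not know which end of the interval, if either, is correct.
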